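# An Order-Optimal Finite-time Analysis of Q-Learning with Deep Neural Networks and Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time analyses of neural temporal difference (TD) learning and Q-learning usually assume that a given policy supplies good data. When the learner must explore, the known regret bounds for general neural and kernel classes grow at least like $\gamma_T\sqrt T$, where $T$ is the number of episodes and $\gamma_T$ is the information gain. This is trivial for the ReLU tangent kernel. We prove an $\tilde O(\sqrt{\gamma_TT})$ bound, the rate for bandits, under the usual closure assumption and with polynomial dependence on the horizon. It holds for every kernel, and for wide $L$-layer networks trained by single-sample semi-gradient steps. No coverage or eigenvalue condition is needed. This answers the question of Vakili (2024) on attaining the bandit rate in kernel-based reinforcement learning, for any sequence of initial states fixed in advance. For linear MDPs it improves $d\sqrt T$ to $\sqrt{dT}$, with logarithmic dependence on the number of actions.

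## 1 Introduction

Deep reinforcement learning (RL) fits a Q-function to bootstrapped targets and uses the fit to choose which data to collect next. The fitting is much better understood than the data collection.

For wide networks, Cai et al. (2019) and Xu and Gu (2020) showed that neural TD and Q-learning reach squared error $\epsilon$ with $\tilde O(\epsilon^{-2})$ samples. Our starting point is the work of Ke, Wen and Zhang (2024), who obtained $\tilde O(\epsilon^{-1})$ and also treated zero-sum games. Their data come from a fixed learning policy. Its feature covariance must have smallest nonzero eigenvalue at least $\lambda_0$, and for control it must dominate the discounted covariances of greedy actions. Finding such a policy is outside their analysis. Recent work studies TD beyond the lazy regime (Settai et al., 2026), including a regret bound on a specially constructed family of MDPs (Li et al., 2026).

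The standard analysis that includes exploration is due to Yang et al. (2020). It assumes that Bellman backups of bounded functions have bounded kernel norm. Its regret bound is at least of order $\gamma_T\sqrt T$, and so says nothing once $\gamma_T\ge\sqrt T$. Sublinear bounds are available for smooth problems on a cube, by partitioning the domain (Vakili and Olkhovskaya, 2023; Maran et al., 2024). Sharp sample complexities have been studied with a generative model (Yeh et al., 2023) and in the reward-free setting (Kayal et al., 2025).

For linear MDPs the best bound is $\tilde O(d\sqrt T)$ (He et al., 2023; Agarwal et al., 2023), and the matching lower bound uses exponentially many actions. Polynomial-time learning is now possible under a weaker closure assumption (Golowich and Moitra, 2024; Fan, 2026), with bounds polynomial in the dimension.

For kernel bandits, regret $\tilde O(\sqrt{\gamma_TT})$ has long been known (Valko et al., 2013). That result relies on choosing regression inputs independently of the regression noise. In an MDP, the route to unexplored states is itself computed from the noisy transitions, which destroys this independence. Vakili (2024) posed the resulting gap as an open problem.

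> *Can Q-learning with a deep network or a general kernel collect its own data and still attain the $\tilde O(\sqrt{\gamma_TT})$ regret of a bandit problem?*

| Work | Function class | Data | Guarantee |
|---|---|---|---|
| Ke et al. (2024) | $L$-layer network | given policy | squared error $1/(\lambda_0^2T)$ |
| Valko et al. (2013) | kernel | online, horizon one | regret $\sqrt{\gamma_TT}$ |
| Yang et al. (2020) | kernel, two-layer network | online | regret bound $\gamma_T\sqrt T$ or larger |
| He et al. (2023) | linear | online | regret $d\sqrt T$ |
| **This paper** | $L$-layer network, any kernel | online | **regret $\sqrt{\gamma_TT}$** |
| **This paper** | linear | online | **regret $\sqrt{dT}$** |

*Table 1. Horizon factors, norm bounds, approximation errors and logarithms (including the logarithm of the number of actions) are omitted.*

We answer the question affirmatively. Our contributions are the following.

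- For $L$-layer networks, we attain the bandit rate on an arbitrary state space (Theorem 3.4). The method inverts no matrix, and its number of gradient evaluations is nearly linear in $T$.
- For every kernel, we attain it in polynomial time for any fixed sequence of initial states (Theorem 3.5). To our knowledge, the rate is new even for linear MDPs.
- For minimax neural Q-learning, we obtain a duality gap of $\tilde O(\sqrt{\gamma_T/T})$ (Theorem 4.1).

The main new tool is Proposition 3.3. We run exponential weights at each state, with a temperature proportional to the uncertainty remaining at that state. The largest uncertainty reachable by *any* policy then shrinks by a constant factor every $O(H^2\log A)$ updates, where $H$ is the horizon and $A$ is the number of actions. This count does not depend on any dimension, so every regression can afford fresh data.

The other components have precedents:

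- Optimistic exponential weights in MDPs appear in Cai et al. (2020). Our multiplicative scaling is in the spirit of parallel algorithms for positive linear programs (Luby and Nisan, 1993).
- Recursive uncertainty bounds appear in Kaufmann et al. (2021), action elimination in Even-Dar et al. (2006), and independent levels of data in Auer (2002).
- Our confidence widths combine fixed-design intervals (Vakili et al., 2021b) with randomized priors (Osband et al., 2018; He et al., 2020).

## 2 Preliminaries

We consider an episodic MDP with horizon $H$, a measurable state space $\mathcal S$, and an action set $\mathcal A$ of size $A\ge2$. At step $h$, a pair $z=(s,a)$ produces a reward in $[0,1/H]$ with mean $r_h(z)$, and a next state $s'\sim P_h(\cdot|z)$. Values therefore lie in $[0,1]$. Write $P_hV(z)=\mathbb E[V(s')|z]$.

The learner plays policies $\pi^1,\dots,\pi^T$, where $T\ge9$ is known, and incurs

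$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(V_1^*(s_1^t)-V_1^{\pi^t}(s_1^t)\big).$$

Initial states are i.i.d. except in Section 3.3. A discounted problem with restarts fits this model after truncation and rescaling. The notation $\tilde O$ hides logarithmic factors, including powers of $\log A$.

Each pair $z$ is encoded by a unit vector $x^0\in\mathbb R^d$. The network is

$$x^l=m^{-1/2}\psi(W_lx^{l-1})\quad(1\le l\le L),\qquad Q(z;\theta)=c_0\,b^\top x^L .$$

The parameter $\theta=(W_1,\dots,W_L)$ starts at $\theta^0$, whose entries are independent $N(0,1)$. The signs $b\in\{\pm1\}^m$ are not trained, and $c_0$ is a normalizing constant.

**Assumption 2.1.** The activation $\psi$ and its derivative are Lipschitz.

Put $f(z;\theta)=Q(z;\theta)-Q(z;\theta^0)$ and $\phi(z)=\nabla_\theta f(z;\theta^0)$. We use only the following property of the network:

$$\|\phi(z)\|\le1,\qquad \|\nabla_\theta f(z;\theta)-\phi(z)\|\le T^{-5}\quad\text{for all } z \text{ and } \|\theta-\theta^0\|\le2T^2. \tag{1}$$

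By Lemma D.1, it holds with probability at least $1-1/m$ once $m\ge C_{L,\psi}T^{14}(d\log m)^L$. We condition on such an initialization.

A *buffer* is a list of transitions $(z_i,r_i,s_i')$. We call $z_i$ an *input* and $(r_i,s_i')$ its *outcome*. Given a frozen target function $V$, the labels are $y_i=V(s_i')$ or $y_i=r_i+V(s_i')$. The corresponding *regression function* is $P_hV$ or $r_h+P_hV$. The constants $\iota$ and $\beta_n$ below are set in (2).

**Algorithm 1: Neural TD with confidence widths.** The input is a buffer of size $n$ with labels in $[0,1]$.

1. *Training.* For labels $y$, start at $\theta^0$ and make one pass
$$\theta^i=\theta^{i-1}-\big(f(z_i;\theta^{i-1})-y_i\big)\nabla_\theta f(z_i;\theta^{i-1}).$$
Let $\mathrm{TD}[y]=f(\cdot\,;\frac1n\sum_{i=1}^n\theta^i)$.
2. *Fit.* Let $\hat g$ be $\mathrm{TD}[y]$ clipped to $[0,1]$.
3. *Width.* Repeat $K=\lceil4\iota\rceil$ times, independently. Draw $\xi\sim N(0,I)$ and $\varepsilon_i\sim N(0,1)$, set $\tilde y_i=\langle\phi(z_i),\xi\rangle+\varepsilon_i$, and form the residual $\mathrm{TD}[\tilde y](z)-\langle\phi(z),\xi\rangle$. With $\hat\sigma(z)$ the root mean square of the $K$ residuals, let
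$$c(z)=\min\{1,\ 2\beta_n(\hat\sigma(z)+2n^{-1/2})\}.$$

The width does not use the outcomes.

## 3 Convergence of Neural Q-Learning with Exploration

### 3.1 Basic Settings and Assumptions

Let $\mathcal F_B=\{\langle\phi(\cdot),v\rangle:\|v\|\le B\}$, with $B\ge1$, be the local linearization class.

**Assumption 3.1.** For every $h$ and every measurable $V:\mathcal S\to[0,1]$, both $P_hV$ and $r_h+P_hV$ are within $\epsilon_{\mathcal F}$ of $\mathcal F_B$ in the supremum norm.

This is the type of closure assumed by Yang et al. (2020), with an approximation error allowed. Some assumption beyond realizability of $Q^*$ is necessary (Wang et al., 2021).

The assumption can also be checked against a limiting tangent kernel $k$. Suppose that $\|g\|_k\le B$ and $|k(z,z')-\langle\phi(z),\phi(z')\rangle|\le\zeta$ for all $z,z'$. By the minimax theorem, the distance from $g$ to $\mathcal F_B$ is

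$$\sup_\nu\Big[\int g\,d\nu-B\Big\|\int\phi\,d\nu\Big\|\Big]\le B\sqrt\zeta,$$

where $\nu$ ranges over finitely supported signed measures of total variation at most one.

Let $\Sigma_h^\pi=\mathbb E^\pi[\phi(z_h)\phi(z_h)^\top]$. Define the effective dimension, and the information gain of a kernel $k$, by

$$D_T=\max\Big\{1,\ \sup_{\pi,h}\sum_j\min\{1,T\lambda_j(\Sigma^\pi_h)\}\Big\},\qquad \gamma_T=\sup_{z_1,\dots,z_T}\tfrac12\log\det\big(I+B^2[k(z_i,z_j)]_{i,j}\big).$$

For $k=\langle\phi,\phi\rangle$ we have $D_T\le\max\{1,6\gamma_T\}$, as shown in Appendix B. The quantity $D_T$ involves only reachable inputs. We set

$$\begin{gathered}\iota=H\log A+6\log T,\qquad \beta_n=B+\sqrt\iota+\sqrt n\,\epsilon_{\mathcal F},\\ R=\lceil8H^2\log A\rceil,\qquad J=\lceil\log_4T\rceil,\qquad M=2HRJ.\end{gathered}\tag{2}$$

We assume $T\ge\max\{\iota,M\}$, since our bounds are trivial otherwise.

**Proposition 3.2.** Run Algorithm 1 with $n\le T$.

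(a) Let $g$ take values in $[0,1]$ and be within $\epsilon_{\mathcal F}$ of $\mathcal F_B$. Suppose that, given $g$, the inputs and the Gaussian draws, the labels are independent with means $g(z_i)$. Then for each fixed $z$,
$$\mathbb P\big(|\hat g(z)-g(z)|>c(z)\big)\le4e^{-\iota}.$$

(b) If $z,z_1,\dots,z_n$ are i.i.d. from the step-$h$ distribution of a policy, then $\mathbb E\,c(z)\le10\beta_n\sqrt{D_T/n}$.

The proof is in Appendix A.1. A width is valid at any input, but it is only guaranteed to be small under the policy that produced the data. We next obtain small errors under all policies at once.

### 3.2 An Order-Optimal Regret Bound

The method works in levels. A level receives nonempty sets $\mathcal A_h(s)$ of *active* actions, builds an uncertainty envelope $U_h(s)$, and removes actions that are clearly suboptimal. All functions at step $H+1$ are zero.

**Algorithm 2: One level, with batch size $n$.**

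*Exploration.* Set $U_h\equiv1$ for $h\le H$. Repeat steps 1–3 for $J$ epochs.

1. Let $\pi_h(\cdot|s)$ be uniform on $\mathcal A_h(s)$.
2. Repeat (a)–(c) for $R$ rounds.

   (a) For each $h$, run $2n$ new episodes of $\pi$ and keep only their step-$h$ transitions. Put $n$ in a *working* buffer and $n$ in a *reserve* buffer. Let $c_h$ and $c_h'$ be their widths.

   (b) For $h=H,\dots,1$, fit $\hat g_h$ on the working buffer with labels $F_{h+1}(s_i')$, and set
$$G_h(s,a)=\min\{U_h(s),\ (\hat g_h+c_h+c'_h)(s,a)\},$$
$$F_h(s)=HU_h(s)\log\sum_a\pi_h(a|s)\exp\frac{G_h(s,a)}{HU_h(s)}.$$

   (c) Multiply $\pi_h(a|s)$ by $\exp\big((G_h(s,a)-F_h(s))/(HU_h(s))\big)$.
3. With $\bar F_h$ the average of $F_h$ over the epoch, and $\alpha_h=(H-h+1)/(4H)$, replace $U_h$ by
$$U_h^+=\min\{U_h,\ 2\bar F_h+\alpha_hU_h\}.$$

*Q-learning.* For $h=H,\dots,1$, fit every step-$h$ reserve buffer with labels $r_i+\hat V_{h+1}(s_i')$. Let $\hat Q_h(z)$ be the fit whose width at $z$ is smallest, capped at $(H-h+1)/H$. Denote that width by $c_h^*(z)$. Put $\hat V_h(s)=\max_{a\in\mathcal A_h(s)}\hat Q_h(s,a)$.

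*Elimination.* Keep the active actions with $\hat Q_h(s,a)\ge\hat V_h(s)-2U_h(s)$.

A level uses $Mn$ episodes. Its functions are represented by the stored networks and evaluated only when needed.

Call $s$ *good at step $h$* if every step-$h$ fit is within its width of its regression function at $(s,a)$, for all $a$. Define

$$\rho_h(s)=\begin{cases}\max_{a\in\mathcal A}P_h\rho_{h+1}(s,a)&\text{if } s \text{ is good at step } h,\\ 1&\text{otherwise.}\end{cases}$$

This is the largest probability of meeting a failed confidence interval. Number the rounds of the level $q=1,\dots,JR$. With $\pi_q,c_{q,h},c'_{q,h}$ the policy and widths of round $q$, let

$$\mathrm{err}_q(s)=\sum_h\mathbb E^{\pi_q}\big[(2c_{q,h}+c'_{q,h})(z_h)\mid s_1=s\big].$$

The following key observation is deterministic. It holds whatever the buffers contain.

**Proposition 3.3.** The final envelope has two properties.

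(a) If $s$ is good at step $h$, then for every $a\in\mathcal A_h(s)$,
$$U_h(s)\ge\min\{1,\ P_hU_{h+1}(s,a)+c_h^*(s,a)\}. \tag{3}$$

(b) There are deterministic weights $p_q\ge0$, summing to one, such that for every $s$,
$$U_1(s)\le\frac1T+8\rho_1(s)+8\sum_qp_q\,\mathrm{err}_q(s). \tag{4}$$

Part (a) says that $U$ bounds the accumulated uncertainty of every active policy. Part (b) bounds $U$ using on-policy widths alone.

*Proof.* In every round, $0\le G_h(s,a)\le U_h(s)$, and hence $0\le F_h\le U_h$. Also $0<U_h^+\le U_h\le1$ for $h\le H$.

(a) Inequality (3) holds initially, because $U_h\equiv1$. Fix a good $s$ and an active $a$, and suppose that (3) holds at the start of an epoch. Since $U_{h+1}\le1$, it implies
$$U_h(s)\ge P_hU_{h+1}(s,a). \tag{5}$$
If $U_h^+(s)=U_h(s)$, then (3) persists because $U^+_{h+1}\le U_{h+1}$. So suppose that $U_h^+(s)<U_h(s)$.

The probability of $a$ starts the epoch at $1/A$ or more and ends it at $1$ or less. Multiplying the updates in step 2(c), and writing bars for epoch averages, we get
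$$\bar G_h(s,a)-\bar F_h(s)\le\frac{HU_h(s)\log A}{R}\le\frac{U_h(s)}{8H}.$$
Therefore
$$U_h^+(s)=2\bar F_h(s)+\alpha_hU_h(s)\ge2\bar G_h(s,a)+\alpha_{h+1}U_h(s). \tag{6}$$

In particular $2\bar G_h(s,a)<U_h(s)$. Thus $G_h(s,a)=U_h(s)$ in fewer than half of the rounds.

- In those rounds, (5) gives $G_h(s,a)\ge P_hF_{h+1}(s,a)$.
- In the other rounds, goodness gives $G_h=\hat g_h+c_h+c'_h\ge P_hF_{h+1}+c_h^*$ at $(s,a)$.

Averaging yields $2\bar G_h\ge2P_h\bar F_{h+1}+c_h^*$ at $(s,a)$. Substituting this into (6) and using (5),
$$U_h^+(s)\ge P_h(2\bar F_{h+1}+\alpha_{h+1}U_{h+1})(s,a)+c_h^*(s,a)\ge P_hU_{h+1}^+(s,a)+c_h^*(s,a).$$

(b) We have $e^x\le1+(1+1/H)x$ on $[0,1/H]$, and $\log(1+x)\le x$. Hence
$$F_h(s)\le(1+1/H)\sum_a\pi_h(a|s)G_h(s,a).$$
At a good state, $G_h\le P_hF_{h+1}+2c_h+c'_h$. At any other state, $F_h\le1=\rho_h$. Backward induction gives $F_1\le e(\mathrm{err}_q+\rho_1)$ in round $q$.

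Finally, $U_1^+\le U_1/4+2\bar F_1$. Iterate this over the epochs, and use $4^{-J}\le1/T$ and $2e\sum_{j\ge0}4^{-j}<8$. ∎

**Algorithm 3: Neural Q-learning with exploration.** Start with all actions active. Run Algorithm 2 with $n=1,2,4,\dots$, passing the surviving actions from each level to the next. Stop after $T$ episodes.

**Theorem 3.4.** Under (1) and Assumption 3.1, Algorithm 3 satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le CH^2\sqrt{D_T}\,\Big[(B+\sqrt\iota)\sqrt{MT}+\epsilon_{\mathcal F}T\Big] \tag{7}$$
for a universal constant $C$. When $\epsilon_{\mathcal F}\le T^{-1/2}$, this is
$$\tilde O\big(H^{7/2}(B+\sqrt H)\sqrt{D_TT}\big).$$
Any policy using the actions that survive the last completed level has expected suboptimality at most the right side of (7) divided by $T$. The algorithm uses $TA\cdot\mathrm{poly}(H,\log AT)$ evaluations of the network and its gradient.

The proof is in Appendix A. We add two remarks.

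*Relation to the eigenvalue assumption.* Suppose that the uniform policy has smallest nonzero eigenvalue at least $\lambda_0$ at every step. Its covariances then have rank at most $1/\lambda_0$, and their ranges contain those of all other policies. So $D_T\le1/\lambda_0$, and the suboptimality is $\tilde O((\lambda_0T)^{-1/2})$, up to horizon factors, norm bounds and approximation error. This is the counterpart for control of the $1/T$ squared error of Ke et al. (2024), and it needs no condition on greedy actions.

*Optimality.* Take $H=1$, one state, and $\phi(a)=(1,e_a)/\sqrt2$. Bernoulli bandits with means $\frac12+\Delta\mathbf 1\{a=a^*\}$ then have $B=1$, $\epsilon_{\mathcal F}=0$ and $D_T\le A$. For $A\le T$ this family forces regret $\Omega(\sqrt{AT})$ (Auer et al., 2002). Up to logarithms, the factor $\sqrt{D_TT}$ therefore cannot be improved at any growth rate of $D_T$. This is our meaning of order-optimal. We do not claim optimality for each individual kernel.

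### 3.3 General Kernels and Arbitrary Initial States

We now let $k$ be any bounded measurable kernel and replace Algorithm 1 by kernel ridge regression.

**Theorem 3.5.** Suppose that $\|P_hV\|_k\le B$ and $\|r_h+P_hV\|_k\le B$ for all $h$ and all measurable $V:\mathcal S\to[0,1]$. Let $s_1^1,\dots,s_1^T$ be any unknown sequence fixed in advance. Given $\bar\gamma\ge\max\{1,\gamma_T\}$, Algorithm 4 in Appendix B runs in time $\mathrm{poly}(T,H,A)$ and satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le CH^2\sqrt{\iota M\bar\gamma\,T\log\log T}=\tilde O\big(H^4\sqrt{\bar\gamma\,T}\big).$$

The condition on $P_h$ holds when the transition densities have bounded kernel norm and the state space has finite volume, as in Vakili (2024).

The theorem also covers compact action sets in $\mathbb R^d$, provided the kernel feature map is uniformly Hölder in the action. Indeed $\|Q_h^*\|_k\le B$, so restricting to a net with $\log A=O(d\log(BHT))$ loses at most $1/T$ per episode.

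Inserting standard bounds on $\gamma_T$ gives the following rates. The last two bounds on $\gamma_T$ are from Vakili et al. (2021a) and Kassraie and Krause (2022), with the kernel and $B$ held fixed.

| Class | $\gamma_T$ | Regret |
|---|---|---|
| Linear MDP, $B=\mathrm{poly}(d)$ | $\tilde O(d)$ | $\tilde O(H^4\sqrt{dT})$ |
| Matérn-$\nu$ on $[0,1]^d$, $\nu>1/2$ | $\tilde O(T^{d/(2\nu+d)})$ | $\tilde O(H^4T^{(\nu+d)/(2\nu+d)})$ |
| ReLU tangent kernel on $\mathbb S^{d-1}$ | $\tilde O(T^{(d-1)/d})$ | $\tilde O(H^4T^{1-1/(2d)})$ |

The Matérn exponent is that of the bandit lower bound of Scarlett et al. (2017).

## 4 Convergence of Minimax Neural Q-Learning

Consider a two-player zero-sum Markov game in which the learner controls both players during training. Let $\mathcal A=\mathcal A_1\times\mathcal A_2$, and define $D_T$ over joint policies.

Run one level of Algorithm 2 with all actions active and $n=\lfloor T/M\rfloor$. In its Q-learning stage, let $\hat V_h(s)$ be the value of the matrix game $\hat Q_h(s,\cdot,\cdot)$. Let $\hat\pi^1_h(\cdot|s)$ and $\hat\pi^2_h(\cdot|s)$ be optimal mixed strategies of that game.

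**Theorem 4.1.** Under (1) and Assumption 3.1,
$$\mathbb E\Big[\max_{\pi^1}V_1^{\pi^1,\hat\pi^2}(s_1)-\min_{\pi^2}V_1^{\hat\pi^1,\pi^2}(s_1)\Big]\le CH\sqrt{D_T}\,\Big[(B+\sqrt\iota)\sqrt{M/T}+\epsilon_{\mathcal F}\Big].$$

The guarantee holds against arbitrary best responses and requires no given learning policy. The proof is in Appendix C.

## 5 Conclusion

Under the standard closure assumption, exploration with a wide deep network or a general kernel attains the same dependence on $T$ and on the effective dimension as a bandit problem. Several questions remain. We have not optimized the powers of $H$ or the width, and our bounds hold in expectation. The neural results concern the lazy regime. Initial states chosen adaptively by an adversary are not covered.

## Appendix A. Details of Section 3

### A.1 Proof of Proposition 3.2

Write $\phi_i=\phi(z_i)$, and consider the linearized iteration
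$$u_0=0,\qquad u_i=(I-\phi_i\phi_i^\top)u_{i-1}+y_i\phi_i,\qquad \bar u=\frac1n\sum_{i=1}^nu_i. \tag{8}$$
It is linear in the labels, so $\langle\phi(z),\bar u\rangle=\sum_iw_i(z)y_i$ with weights that depend only on the inputs. Define
$$\sigma(z)^2=\Big\|\phi(z)-\sum_iw_i(z)\phi_i\Big\|^2+\|w(z)\|^2. \tag{9}$$

Given the inputs, each linearized residual $\langle\phi(z),\bar u-\xi\rangle$ in step 3 of Algorithm 1 has law $N(0,\sigma(z)^2)$. Let $\tilde\sigma(z)$ be their root mean square. The chi-square lower tail bound gives
$$\mathbb P\big(\tilde\sigma(z)<\sigma(z)/2\big)\le(e^{3/4}/4)^{K/2}\le e^{-\iota}.$$

Each artificial label has variance at most $2$. So all of them lie in $[-T,T]$, except with probability
$$2nKe^{-T^2/4}\le10T^2e^{-T^2/4}\le e^{-T}\le e^{-\iota}.$$
When they do, Lemma D.2 gives $|\hat\sigma-\tilde\sigma|\le1/T$ everywhere.

(a) By Hoeffding's inequality, $|\sum_iw_i(y_i-g(z_i))|\le\sqrt\iota\,\|w\|$, except with probability $2e^{-\iota}$. The assumption on $g$ gives
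$$\Big|\sum_iw_ig(z_i)-g(z)\Big|\le B\sigma(z)+\epsilon_{\mathcal F}\big(1+\sqrt n\,\|w\|\big).$$
Lemma D.2 adds at most $1/T$, and clipping does not increase the error. Outside the exceptional events above,
$$|\hat g(z)-g(z)|\le\beta_n\big(\sigma(z)+n^{-1/2}\big)\le\beta_n\big(2\hat\sigma(z)+3n^{-1/2}\big).$$
The error is also at most $1$, so it is at most $c(z)$.

(b) Run (8) on artificial labels and put $\Delta_i=u_i-\xi$. Then
$$\Delta_i=(I-\phi_i\phi_i^\top)\Delta_{i-1}+\varepsilon_i\phi_i.$$
Since $\|\phi_i\|\le1$, we have $(I-\phi_i\phi_i^\top)^2+\phi_i\phi_i^\top\preceq I$. Starting from $\mathbb E\Delta_0\Delta_0^\top=I$, induction gives $\mathbb E\Delta_i\Delta_i^\top\preceq I$.

Let $\Sigma=\mathbb E\phi_i\phi_i^\top$. For $i'\ge i$, the conditional mean of $\Delta_{i'}$ after step $i$ is $(I-\Sigma)^{i'-i}\Delta_i$. Therefore
$$\mathbb E\sigma(z)^2=\frac1{n^2}\sum_{i,i'}\mathbb E\,\Delta_i^\top\Sigma\Delta_{i'}\le\frac1{n^2}\sum_{i,i'}\operatorname{tr}\big(\Sigma(I-\Sigma)^{|i-i'|}\big)\le\sum_j\min\Big\{\lambda_j(\Sigma),\frac2n\Big\}\le\frac{2D_T}n.$$
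Since $\mathbb E\tilde\sigma^2=\mathbb E\sigma^2$, we conclude that
$$\mathbb Ec(z)\le2\beta_n\big(\sqrt{2D_T/n}+T^{-1}+2n^{-1/2}\big)+e^{-\iota}\le10\beta_n\sqrt{D_T/n}.\qquad∎$$

### A.2 Confidence Intervals and Elimination

From now on, goodness and $\rho$ refer to the fits of all levels together. Proposition 3.3 holds unchanged with this smaller set of good states.

**Lemma A.1.** For every fixed $s$, $\mathbb E\rho_1(s)\le4T^{-4}$.

*Proof.* Reveal the data level by level, in the following order within a level.

1. For each round in turn, reveal the inputs of its $2H$ buffers and the Gaussian draws for their widths. Then reveal the outcomes of its working buffers, for $h=H,\dots,1$.
2. After the last round, reveal the outcomes of the reserve buffers, for $h=H,\dots,1$.

The policy of a round is determined before its inputs are revealed. The target function of a buffer is determined before its outcomes are revealed. Each episode contributes only one transition. Consequently, given everything revealed earlier, the outcomes of a buffer are independent and follow the law of the MDP at their inputs.

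Proposition 3.2(a) thus applies to every fit. There are at most $T$ fits, so a fixed state fails to be good at a given step with probability at most $4ATe^{-\iota}$.

Bound each maximum in the definition of $\rho$ by a sum over actions. Then $\rho_1(s)$ is at most the sum, over $h$ and over fixed action sequences $a_1,\dots,a_{h-1}$, of the probability that $s_h$ is not good. The laws of these states do not depend on the data. Fubini's theorem gives
$$\mathbb E\rho_1(s)\le4HA^HTe^{-\iota}\le4T^{-4}.\qquad∎$$

Define $Z_h=\min\{1,U_h+\rho_h\}$. It equals $1$ at states that are not good. Together with (3), this gives, at *every* state and for every active action,
$$Z_h(s)\ge\min\{1,\ P_hZ_{h+1}(s,a)+c_h^*(s,a)\}\ge P_hZ_{h+1}(s,a). \tag{10}$$

**Lemma A.2.** Let $U^\ell$ be the final envelope of level $\ell$. Every policy $\pi$ that uses only actions surviving level $\ell$ satisfies
$$V_1^*(s)-V_1^\pi(s)\le4HU_1^\ell(s)+4\ell H\rho_1(s).$$

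*Proof.* Let $Q^\circ,V^\circ$ be the optimal values when only the actions active at the start of the level are allowed. We claim that, for active $a$,
$$|\hat Q_h(s,a)-Q_h^\circ(s,a)|\le Z_h(s).$$
This is trivial if $s$ is not good. At a good state, backward induction bounds the error by $\min\{1,c_h^*+P_hZ_{h+1}\}$, and (10) applies.

A surviving action therefore has gap
$$V_h^\circ(s)-Q^\circ_h(s,a)\le2U_h(s)+2Z_h(s)\le4Z_h(s).$$
The suboptimality of a policy is the expected sum of its gaps. By (10), $Z_h(s_h)$ is a supermartingale under $\pi$. Hence
$$V_1^\circ-V_1^\pi\le4HZ_1\le4H(U_1^\ell+\rho_1).$$

It remains to compare $V^\circ$ with $V^*$. If a maximizer of $Q_h^\circ(s,\cdot)$ is eliminated, then the maximizer of $\hat Q_h(s,\cdot)$, which survives, has gap at most $2(Z_h-U_h)\le2\rho_h$. So some surviving action always has gap at most $2\rho_h(s)$.

The process $\rho_h(s_h)$ is a supermartingale under every policy. Each elimination thus lowers the optimal value by at most $2H\rho_1$. Summing over the earlier levels gives $V_1^*-V_1^\circ\le2(\ell-1)H\rho_1$. ∎

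### A.3 Proof of Theorem 3.4

Consider a completed level $\ell$, with batch size $n_\ell=2^{\ell-1}$. Given the policy of a round, the inputs of each of its buffers are i.i.d. Proposition 3.2(b) gives
$$\mathbb E\,\mathrm{err}_q(s_1)\le30H\beta_{n_\ell}\sqrt{D_T/n_\ell}.$$
By (4) and Lemma A.1,
$$\mathbb EU_1^\ell(s_1)\le CH\beta_{n_\ell}\sqrt{D_T/n_\ell}. \tag{11}$$
By Lemmas A.1 and A.2, any policy surviving this level has expected suboptimality at most
$$CH^2\sqrt{D_T}\,\big[(B+\sqrt\iota)n_\ell^{-1/2}+\epsilon_{\mathcal F}\big]. \tag{12}$$

Level $1$ costs at most $M\le\sqrt{MT}$. Level $\ell+1$ lasts at most $2Mn_\ell$ episodes, each with expected cost at most (12). Over the completed levels,
$$\sum_\ell Mn_\ell\le T,\qquad \sum_\ell M\sqrt{n_\ell}\le4\sqrt{MT}.$$
This proves (7). The last completed level has $n_\ell\ge T/(4M)$, so (12) also gives the suboptimality claim.

Evaluating any step-$h$ function or policy at $s$ requires only the stored step-$h$ networks and their random priors at the $A$ pairs $(s,a)$. There are $O(KRJ\log T)$ of these networks. Each stored transition is used in $K+1$ gradient steps. This gives the stated cost. ∎

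## Appendix B. Convergence Results for General Kernels

Replace $k$ by $B^2k$. All regression functions then have norm at most $1$, and $\gamma_T$ is the supremum of $\frac12\log\det(I+\mathbf K)$ over kernel matrices $\mathbf K$ of size $T$.

For a buffer with kernel matrix $\mathbf K$, put
$$\mathbf k(z)=(k(z_i,z))_i,\qquad w(z)=(I+\mathbf K)^{-1}\mathbf k(z),\qquad \sigma(z)^2=k(z,z)-\mathbf k(z)^\top w(z).$$
Use the fit $\sum_iw_i(z)y_i$ clipped to $[0,1]$, and the width $c=\min\{1,\beta\sigma\}$ with $\beta=1+\sqrt\iota$. Empty sums are zero.

Expanding the square shows that $\sigma$ satisfies (9) for the kernel feature map. Hoeffding's inequality therefore gives Proposition 3.2(a) for this fit and width.

Let $\sigma_{i-1}$ and $c_{i-1}$ be computed from the first $i-1$ inputs. The identity $\det(I+\mathbf K)=\prod_i(1+\sigma_{i-1}(z_i)^2)$ and the inequality $\min\{1,x\}\le\log_2(1+x)$ give, for any sequence of at most $T$ inputs,
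$$\sum_i\min\{1,\sigma_{i-1}(z_i)^2\}\le3\gamma_T,\qquad \sum_ic_{i-1}(z_i)^2\le3\beta^2\gamma_T. \tag{13}$$

This also proves the comparison in Section 3.1. Apply the first inequality to the unscaled kernel $\langle\phi,\phi\rangle$, with i.i.d. inputs of covariance $\Sigma$. Operator convexity of the inverse gives $\mathbb E\sigma_{i-1}(z_i)^2\ge\operatorname{tr}\Sigma(I+T\Sigma)^{-1}$. Since $\min\{1,x\}\le2x/(1+x)$, we get $\sum_j\min\{1,T\lambda_j(\Sigma)\}\le6\gamma_T$.

Set
$$\Lambda=\lceil\log_2\log_2T\rceil,\qquad \eta=H\beta\sqrt{\Lambda M\bar\gamma/T}.$$
We may assume $\Lambda M\le T$, since otherwise Theorem 3.5 is trivial.

**Algorithm 4: Kernel Q-learning with arbitrary initial states.** Maintain $\Lambda$ levels, each with the $M$ buffers of Algorithm 2, initially empty. In episode $t$:

1. Carry out the computations of Algorithm 2 for levels $1,\dots,\Lambda$ on the current buffers, without collecting data. Put $u_{\ell,t}=U_1^\ell(s_1^t)$ and $u_{0,t}=1$.
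2. Choose one of the $\Lambda M$ buffers uniformly. If it belongs to level $\ell$, accept it with probability $a_{\ell,t}=\min\{1,\eta/u_{\ell-1,t}\}$.
3. If it is accepted, play the policy of its round and add to it the transition at its step. Otherwise play any policy surviving level $\Lambda$, and store nothing.

*Proof of Theorem 3.5.* We first check independence. Draw in advance the buffer choices and the uniform variables used for acceptance. Reveal the entire histories of the buffers in the order of Lemma A.1, with arrival times accompanying the inputs.

- The initial states are fixed, so arrival times at a level depend only on lower levels.
- At every episode, the policy of a round depends only on data revealed before that round's inputs.
- At every episode, the target of a buffer depends only on data revealed before that buffer's outcomes.

Each episode contributes at most one transition. Thus this order is a valid order in which to sample the run, and outcomes are conditionally independent as before. For each $t$, Lemma A.1 applies to the at most $\Lambda M\le T$ fits of episode $t$. Proposition 3.3 and Lemma A.2 also apply, since they are deterministic.

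Let $S_\ell=\mathbb E\sum_tu_{\ell,t}$, and fix a buffer of level $\ell$. Let $v_t$ be the mean of its current width at its step, under the current policy of its round started at $s_1^t$. The buffer receives episode $t$ with probability $a_{\ell,t}/(\Lambda M)$. By (13) and Jensen's inequality,
$$\mathbb E\sum_ta_{\ell,t}v_t^2\le3\Lambda M\beta^2\bar\gamma.$$
Since $1/a_{\ell,t}\le1+u_{\ell-1,t}/\eta$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_tv_t\le\beta\sqrt{3\Lambda M\bar\gamma\,(T+S_{\ell-1}/\eta)}.$$
Summing (4) over episodes, we obtain
$$S_\ell\le2+24H\beta\sqrt{3\Lambda M\bar\gamma\,(T+S_{\ell-1}/\eta)}.$$

Put $Y_\ell=1+S_\ell/(\eta T)$. Since $\eta T\ge1$, the last inequality implies $Y_\ell\le45\sqrt{Y_{\ell-1}}$. Also $Y_0\le1+\sqrt T\le T$. Hence
$$Y_\Lambda\le45^2\,T^{2^{-\Lambda}}\le2\cdot45^2,$$
so $S_\Lambda=O(\eta T)$.

Now apply Lemma A.2. Its $\rho$ terms contribute $O(1)$ in total. Apart from them, an accepted episode at level $\ell$ costs at most $4Hu_{\ell-1,t}$, which is trivially true for $\ell=1$. Such an episode has probability at most $\eta/(\Lambda u_{\ell-1,t})$. Accepted episodes therefore cost at most $4H\eta T$ in expectation, and the others cost at most $4HS_\Lambda$. The total is $O(H\eta T)$, as claimed.

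Each episode requires at most $\Lambda M$ ridge regressions on at most $T$ points, and polynomially many evaluations of them. ∎

## Appendix C. Details of Section 4

*Proof of Theorem 4.1.* The exploration stage is unchanged, and $\hat V_{h+1}$ still uses only reserve outcomes from later steps. So Lemma A.1, (10) and (11) remain valid.

Let $V^+,Q^+$ be the values of a best response to $\hat\pi^2$. We claim that $V_h^+\le\hat V_h+Z_h$. This is trivial at states that are not good. At a good state, backward induction and (10) give
$$Q_h^+-\hat Q_h\le\min\{1,\ c_h^*+P_hZ_{h+1}\}\le Z_h(s)$$
for every action pair. Average over $\hat\pi_h^2$ and maximize over the first action. The claim follows because $\hat\pi_h^2$ is optimal in the matrix game $\hat Q_h$.

Symmetrically, the value of a best response to $\hat\pi^1$ is at least $\hat V_h-Z_h$. The duality gap is thus at most $2(U_1+\rho_1)$. Apply (11) with $n\ge T/(2M)$, together with Lemma A.1. ∎

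## Appendix D. Supporting Lemmas for Multi-layer Neural Networks

Near-linearity of wide networks is well known (Liu et al., 2020). We include a proof because we need it uniformly over inputs. In this appendix, $C$ depends only on $L$ and $\psi$.

**Lemma D.1.** Under Assumption 2.1, there is a constant $c_0=c_0(L,\psi)>0$ with the following property. If $m\ge Cd$, then with probability at least $1-1/m$, for all $z$ and all $\|\theta-\theta^0\|\le\omega\le\sqrt m$,
$$\|\phi(z)\|\le1,\qquad \|\nabla_\theta f(z;\theta)-\phi(z)\|\le C\omega(d\log m)^{(L-1)/2}m^{-1/2}.$$

*Proof.* Define
$$g^l=W_lx^{l-1},\qquad p^L=b,\qquad \delta^l=m^{-1/2}\psi'(g^l)\odot p^l,\qquad p^{l-1}=W_l^\top\delta^l.$$
Then $\nabla_{W_l}f=c_0\delta^l(x^{l-1})^\top$.

With probability at least $1-Le^{-m/2}$, all initial weight matrices have operator norm at most $3\sqrt m$. Every network considered below then has operator norms at most $4\sqrt m$, so $\|x^l\|,\|\delta^l\|\le C$. Choose $c_0$ so that $\|\phi\|\le1$.

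Let $\kappa_l=\max_{j\ge l}\|p^j\|_\infty\ge1$. Consider a perturbation that changes $g^j$ for $j\ge l$, and $W_j$ for $j>l$, by at most $\tau$ in norm. Writing $\Delta$ for the resulting changes,
$$\|\Delta\delta^j\|\le Cm^{-1/2}\big(\tau\kappa_l+\|\Delta p^j\|\big)\quad(j\ge l),\qquad \|\Delta p^{j-1}\|\le C\tau+C\sqrt m\,\|\Delta\delta^j\|\quad(j>l).$$
Backward induction from $\Delta p^L=0$ gives
$$\|\Delta p^l\|\le C\tau\kappa_l,\qquad \|\Delta\delta^l\|\le C\tau\kappa_lm^{-1/2}. \tag{14}$$

We next bound $\kappa_1$ at initialization. For $l\ge2$, let $\delta^{l,i}$ be $\delta^l$ computed with the column $W_le_i$ replaced by zero. It is independent of that column. Put $\varrho=C\sqrt{d\log m}$. Gaussian tails and a union bound over a $1/m$-net of the sphere give, with probability at least $1-1/(2m)$,
$$|g_i^l|\le\varrho\|x^{l-1}\|,\qquad |\langle W_le_i,\delta^{l,i}\rangle|\le\varrho\|\delta^{l,i}\|$$
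for all applicable $l,i$ and all inputs in the net.

Zeroing the column changes $g^l$ by at most $3\sqrt m\,|x_i^{l-1}|\le C\varrho$, and changes later preactivations by at most $C\varrho$. By (14),
$$|p_i^{l-1}|\le|\langle W_le_i,\delta^{l,i}\rangle|+3\sqrt m\,\|\delta^l-\delta^{l,i}\|\le C\varrho\kappa_l.$$
Hence $\kappa_1\le C\varrho^{L-1}$ on the net. Moving the input by $1/m$ changes each $g^j$ by at most $Cm^{-1/2}$, so (14) extends this bound to the whole sphere.

Finally, moving $\theta$ by at most $\omega$ changes each $g^j$ by at most $C\omega$, and each $x^j$ by at most $C\omega m^{-1/2}$. Apply (14) and the formula for $\nabla_{W_l}f$. ∎

**Lemma D.2.** Suppose that (1) holds, $n\le T$, and $|y_i|\le T$ for all $i$. Then, with $\bar u$ from (8),
$$\sup_z\big|\mathrm{TD}[y](z)-\langle\phi(z),\bar u\rangle\big|\le1/T.$$

*Proof.* Put $\zeta=T^{-5}$ and $v_i=\theta^i-\theta^0$. On the ball in (1),
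$$|f(z;\theta^0+v)-\langle\phi(z),v\rangle|\le\zeta\|v\|.$$
So, while $\|v_{i-1}\|\le2T^2$, the vector $v_i$ obeys recursion (8) up to an error of norm at most
$$2\zeta\|v_{i-1}\|+\zeta\big(\|v_{i-1}\|+T\big)\le7\zeta T^2.$$

Each matrix $I-\phi_i\phi_i^\top$ has norm at most one. By induction, $\|u_i\|\le T^2$ and $\|v_i-u_i\|\le7\zeta T^3$, so the iterates remain in the ball. The error in the final prediction is at most
$$7\zeta T^3+2\zeta T^2\le9T^{-2}\le1/T.\qquad∎$$
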